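\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\ex}{ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\jet}[1]{[\![#1]\!]}

\title[Gradient Flow without Coercivity]{Gradient Flow without Coercivity: Complex Least Squares, Monarch Products, and Almost Sure Convergence}
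\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yoshizawa \cite{Y} observed that the least-squares cost of the Monarch parametrization is not coercive, proved convergence of its gradient flow under a Tikhonov penalty, and asked how the unregularized flow behaves at infinity. We show that over the complex numbers the penalty is almost never needed, for Monarch products of any length and indeed for \emph{every} polynomial map $\Phi:\C^d\to\C^N$. For almost every target $A$ and almost every initial point, the gradient flow of $\|\Phi(x)-A\|^2$ stays bounded, and its output converges exponentially to a nondegenerate local minimizer of the distance from $A$ to the closure of the image (\Cref{thm:main}). We assume neither coercivity, nor closedness of the image, nor strictness of saddles. If the image is dense, the flow solves $\Phi(x)=A$. Thus gradient flow finds generic Monarch, Toeplitz and tensor factorizations as soon as they exist.

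The proof combines the recent non-oscillation theorem for gradient trajectories with an almost sure bound on negative curvature and a Sard-type error bound that remains valid at infinity. Over the reals the conclusion fails for three Monarch factors. The same method nevertheless proves that real deep linear networks of any depth and widths reach a global minimum from almost every initial point, for almost every target.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The classical convergence theory}
Let $\Phi$ be a polynomial map between real or complex Euclidean spaces. For a target $A$, consider
\begin{equation}\label{eq:flow}
f_A(x)=\tfrac12|\Phi(x)-A|^2,\qquad \dot x=-\nabla f_A(x).
\end{equation}
In the complex case the gradient is taken in the real and imaginary parts of $x$.

The usual analysis has three steps. Coercivity, or a conservation law, keeps the trajectory bounded. {\L}ojasiewicz's theorem \cite{Loj} makes it converge. The stable manifold theorem then excludes, for almost every initial point, limits at which the Hessian has a negative eigenvalue \cite{LSJR}.

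For factorization problems the first and third steps are inadequate. Sublevel sets are unbounded, and the infimum need not be attained; for real tensor approximation this happens on a set of targets of positive measure \cite{dSL}. With three or more factors there are also saddles with positive semidefinite Hessian. Even for a product of dense real matrices, where trajectories are bounded, almost sure convergence to a global minimum was left as a conjecture in \cite{CLC,BRTW}.

\subsection{Monarch products}
Let $B$ be the algebra of block-diagonal matrices for a partition $\lambda=(n_1,\dots,n_r)$ of $n$. Let $P$ be a permutation matrix, and let $a_{ij}$ count the indices that $P$ sends from block $i$ to block $j$. Put
\[
\Phi_k(L_1,\dots,L_k)=PL_1\,PL_2\cdots PL_k,\qquad L_j\in B.
\]
The case $k=2$ gives the Monarch matrices of \cite{Dao}, in the generality of \cite{Y}. Longer products are the source of the expressiveness results in \cite{Dao}.

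Open problem (5) of \cite{Y} asks for the behavior at infinity of the unregularized flow, and for its relation to a possible non-closedness of the image. For $k=2$ neither difficulty occurs (\Cref{prop:two}). For $k=3$ both do (\Cref{prop:three}). We resolve the problem for all $k$, for generic targets and initial points, when the blocks are complex. The answer does not depend on the architecture.

\subsection{The role of the complex structure}

\begin{theorem}\label{thm:main}
Let $\Phi:\C^d\to\C^N$ be a polynomial map, and let $Y$ be the closure of its image. There is a real semialgebraic set $\Delta\subset\C^N$ of measure zero such that, for every $A\notin\Delta$ and Lebesgue-almost every initial point, the solution of \eqref{eq:flow} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is bounded and converges exponentially to a point $x_\infty$.
\item The differential $D\Phi(x_\infty)$ has rank $\dim Y$, and $\Hess f_A(x_\infty)$ is positive semidefinite with kernel $\ker D\Phi(x_\infty)$.
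\item The output $\Phi(x_\infty)$ is a smooth point of $Y$ and a nondegenerate local minimizer of $|y-A|^2$ on $Y$.
\end{enumerate}
In particular, if $\Phi$ has dense image, then $\Phi(x_\infty)=A$.
\end{theorem}

The closest earlier result we know is static: complex best approximations exist for almost every target \cite{QML}. That statement leaves open whether a descent method is drawn to infinity or to a degenerate saddle. For $N=1$, and for Newton flows in the style of \cite{Smale}, the residual moves along a straight line, which generically misses the bad values of $\Phi$. For the gradient flow with $N>1$ there is no such constraint.

Our starting point is the identity behind the Andreotti--Frankel proof of the Lefschetz theorem \cite{AF}. Write $J=D\Phi$ and $H=\Hess f_A$. Then $H(v,v)=|Jv|^2+\operatorname{Re}\langle\Phi-A,D^2\Phi(v,v)\rangle$, so
\begin{equation}\label{eq:levi}
H(v,v)+H(iv,iv)=2|Jv|^2.
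\end{equation}
Suppose that the velocity $X=\dot x$ decays only like a power of $t$, as it must if the trajectory escapes. We show that, for a generic target,
\[
H(X,X)\ge\frac{1-o(1)}{2t}\,|X|^2,\qquad |JX|^2=\frac{o(1)}{t}\,|X|^2.
\]
By \eqref{eq:levi}, the curvature in the direction $iX$ is then at most $-(1-o(1))/2t$. We also show that trajectories with this much negative curvature start in a null set.

The main external input is the non-oscillation theorem for gradient trajectories, proved in the recent preprints \cite{NO1,NO2} and stated below as \Cref{thm:NO}. That theorem, like the work on limiting directions at infinity in \cite{DJK}, describes how a given trajectory approaches its limit. It does not say which limits occur.

\subsection{Summary of results}\leavevmode

\emph{Real polynomial gradient flows} (\Cref{sec:prelim,sec:curv,sec:generic}):
\begin{enumerate}[label=(\roman*)]
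\item (\Cref{prop:curv}) Along almost every trajectory, negative curvature is controlled by the growth exponent of the trajectory.
\item (\Cref{prop:error}) For a generic target, the gradient controls the error in the output linearly, up to a factor $1+|x|$.
\end{enumerate}

\emph{Complex parameters} (\Cref{sec:complex,sec:monarch}):
\begin{enumerate}[resume,label=(\roman*)]
\item (\Cref{thm:main}) The flow converges almost surely for every polynomial parametrization.
\item (\Cref{cor:monarch}) For square Monarch blocks of prime power size $m$, it almost surely finds an exact factorization precisely when $k\ge m+1$.
\end{enumerate}

\emph{Real parameters} (\Cref{sec:real}):
\begin{enumerate}[resume,label=(\roman*)]
\item (\Cref{prop:two,prop:three}) The two-factor Monarch flow always converges. The three-factor flow can diverge for an open set of targets.
\item (\Cref{thm:deep}) The conjecture of \cite{CLC,BRTW} on deep linear networks holds for almost every target.
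\end{enumerate}

\section{Preliminaries: the non-oscillation theorem}\label{sec:prelim}

We use semialgebraic choice, curve selection, stratification and dimension theory as in \cite{BCR}, together with the following two theorems. The first is the semialgebraic case of \cite[Theorem 1.1]{NO2}; see also \cite{NO1}.

\begin{theorem}[Non-oscillation]\label{thm:NO}
Let $g:\R^q\to\R$ be semialgebraic and $C^2$, and let $x(t)$ be a solution of $\dot x=-\nabla g(x)$ that converges as $t\to\infty$. For every semialgebraic $S\subset\R^q$, either $x(t)\in S$ for all large $t$, or $x(t)\notin S$ for all large $t$.
\end{theorem}

\begin{theorem}[Kurdyka--Parusi\'nski \cite{KP}]\label{thm:KP}
For every $n$ there is a constant $M$ with the following property. Each semialgebraic family $(S_a)$ of subsets of $\R^n$ is a finite union of semialgebraic families $(S_a^\nu)$ such that any two points of $S_a^\nu$ are joined in $S_a^\nu$ by an arc of length at most $M$ times their distance.
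\end{theorem}

\subsection{Unbounded trajectories}
In this section and the next, $f:\R^q\to[0,\infty)$ is a polynomial, $H=\Hess f$, and $x(t)$ solves $\dot x=-\nabla f(x)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
|x(t)-x(s)|^2\le(t-s)\big(f(x(s))-f(x(t))\big),\qquad s\le t.
\end{equation}
Hence solutions exist for all $t\ge0$, and $|x(t)|=O(\sqrt t)$. Put $f_\infty=\lim f(x(t))$.

\begin{lemma}\label{lem:NO}
For every semialgebraic $S\subset\R^q\times\R$, the point $(x(t),t)$ is eventually in $S$ or eventually outside $S$. If $x(t)$ is unbounded, then $f(x(t))-f_\infty=O(|x(t)|^{-\kappa})$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
The curve $(x(t),t^{-1/2})$ is a gradient trajectory of $f(x)+u^4/8$. It therefore suffices to treat a nonconstant trajectory and a set $S\subset\R^q$. If the trajectory has an accumulation point, it converges \cite{Loj}, and \Cref{thm:NO} applies. Assume that $|x(t)|\to\infty$.

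We recall the Bochnak--{\L}ojasiewicz inequality at infinity (cf.\ \cite{DG}): for some $\kappa>0$,
\[
|x||\nabla f|\ge\kappa(f-f_\infty)\quad\text{whenever}\quad |x|\ge1/\kappa,\quad 0<f-f_\infty\le\kappa .
\]
Otherwise there is a semialgebraic arc $x(u)$ along which $|x|\to\infty$, $f\downarrow f_\infty$ and $|x||\nabla f|=o(f-f_\infty)$ as $u\to0$. Puiseux expansion gives $f-f_\infty\asymp u\,df/du=O(|x||\nabla f|)$, a contradiction. Along the trajectory the inequality gives
\[
\frac d{dt}\log|x|\le\frac{|\nabla f|}{|x|}\le-\frac1\kappa\,\frac d{dt}\log(f-f_\infty),
\]
which proves the second assertion.

Let $\iota(w)=w/|w|^2$ and $h=f\circ\iota-f_\infty$. Fix a rational $\kappa'\in(0,\kappa)$ and a semialgebraic $C^2$ function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
\[
g(w)=h(w)^l\,\chi\big(h(w)/|w|^{\kappa'}\big),\qquad g(0)=0.
\]
On the support of $g$ we have $|h|\le2|w|^{\kappa'}$, and the first two derivatives of $h$ grow at most like a fixed power of $1/|w|$. So $g$ is $C^2$ when the integer $l$ is large. Near the tail of the curve $\iota(x(t))$ we have $g=h^l$ and $h>0$. Since $\iota$ is conformal, this tail is a reparametrized gradient trajectory of $g$ converging to $0$. Apply \Cref{thm:NO} to $\iota(S\setminus\{0\})$.
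\end{proof}

\subsection{The Hardy field of a trajectory}
Let $\mH$ be the set of germs at $t=\infty$ of functions $\psi(x(t),t)$ with $\psi$ semialgebraic, and write
\[
\vt=t\,\frac d{dt}.
\]
By \Cref{lem:NO}, each germ has a constant sign, and $(x(t),t)$ eventually stays in one stratum on which $\psi$ is smooth. Thus $\mH$ is a field of smooth germs closed under $\vt$. Its elements are eventually monotone and have limits in $[-\infty,\infty]$. In particular, every nonzero $g\in\mH$ has an exponent
\[
\ex(g)=\lim\frac{\vt g}{g}=\lim\frac{\log|g|}{\log t}\in[-\infty,\infty].
\]
We use two rules for $e,g,u\in\mH$ and $j\ge1$.
\begin{enumerate}[label=(H\arabic*)]
\item If $e$ is bounded, then $\vt^je\to0$.
\item Let $\ex(g)$ be finite. If $u=O(g)$, then $\vt^ju=O(g)$. If $u=o(g)$, then $\vt^ju=o(g)$.
\end{enumerate}
For (H1), a nonzero limit of $\vt e$ would make $e$ unbounded. For (H2), differentiate $u=(u/g)g$ and use (H1).

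Let $\mu_1(t)\ge\dots\ge\mu_q(t)$ be the eigenvalues of $-tH(x(t))$, and define
\[
\sigma=\lim\mu_1(t),\qquad\rho=\ex(1+|x(t)|).
\]
Every trajectory satisfies
\begin{equation}\label{eq:rho}
0\le\rho<\tfrac12 .
\end{equation}
Indeed $\rho\le\frac12$ by \eqref{eq:energy}. If equality held, \Cref{lem:NO} and \eqref{eq:energy} would give $|x(2t)-x(t)|\le t^{1/2-\kappa/4+o(1)}$. Summing over dyadic times would then give $\rho<\frac12$.

\section{The Hessian along almost every trajectory}\label{sec:curv}

\begin{proposition}\label{prop:curv}
For almost every initial point, $\sigma\le\rho$.
\end{proposition}

If $\sigma>\rho$, an infinitesimal perturbation grows faster than the trajectory itself. We must show that the difference of two actual trajectories does the same, long after linearization has ceased to be accurate. We do this with a differential inequality that tolerates small relative errors in its coefficients.

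\subsection{A maximum principle}
Fix a set $F\subset[q]=\{1,\dots,q\}$, whose elements we call \emph{stiff}. Fix numbers $\gamma,C_0>0$ and $\beta_1,\dots,\beta_q$, with $\beta_i=1$ for $i\in F$ and $\beta_i\ne\gamma$ for $i\notin F$. Let $\alpha_i(t)$ be $C^1$ functions with $\alpha_i\equiv1$ for $i\notin F$. A set used as a subscript denotes a product, as in $\alpha_K=\prod_{i\in K}\alpha_i$. For $I\subset[q]$ and a smooth vector function $v$, put
\[
L_Iv=\sum_{K\subset I}\alpha_K(-\beta)_{I\setminus K}\,\vt^{|K|}v,\qquad L=L_{[q]},\qquad
\jet v=\sum_{K\subset[q]}|\alpha_K|\,|\vt^{|K|}v|.
\]
Thus $L_I$ is the product of the operators $\alpha_i\vt-\beta_i$, $i\in I$, expanded as if the $\alpha_i$ were constant. Conversely,
\begin{equation}\label{eq:invert}
\alpha_K\vt^{|K|}=\sum_{I\subset K}\beta_{K\setminus I}L_I .
\end{equation}

\begin{lemma}\label{lem:max}
There are $\eps_0\in(0,1)$ and $C_1$, depending only on $q,F,\beta,\gamma,C_0$, with the following property. Suppose that on $[t_0,T]$, where $t_0>0$,
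\[
|\alpha_i|\le\eps_0\quad\text{and}\quad|\vt\alpha_i|\le C_0|\alpha_i|\quad(i\in F),\qquad|Lv|\le\eps_0\jet v .
\]
Then $\mathcal N(t)=t^{-\gamma}\jet v(t)$ satisfies $\max_{[t_0,T]}\mathcal N\le C_1\max\{\mathcal N(t_0),\mathcal N(T)\}$.
\end{lemma}

\begin{proof}
For $i\notin I$,
\[
(\alpha_i\vt-\beta_i)L_Iv-L_{I\cup\{i\}}v=\alpha_i\sum_{K\subset I}(\vt\alpha_K)(-\beta)_{I\setminus K}\,\vt^{|K|}v .
\]
A nonzero term has a stiff index $j\in K$, and then $|\alpha_i\alpha_K|=|\alpha_j||\alpha_{(K\cup\{i\})\setminus\{j\}}|$. Hence the right side has norm at most $C\eps_0\jet v$.

Write $\|z\|=\max t^{-\gamma}|z|$. At an interior maximum, $\langle\vt z,z\rangle=\gamma|z|^2$, and so
\[
|(\alpha_i\vt-\beta_i)z|\ge|\alpha_i\gamma-\beta_i|\,|z|\ge c|z|
\]
with $c>0$, provided $\eps_0$ is small. Take $z=L_Iv$, and use $|L_Iv|\le C\jet v$ at the endpoints. With $b=\max\{\mathcal N(t_0),\mathcal N(T)\}$ we obtain
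\[
\|L_Iv\|\le C\big(\|L_{I\cup\{i\}}v\|+b+\eps_0\max\mathcal N\big).
\]
Descending induction on $I$, followed by \eqref{eq:invert}, gives $\max\mathcal N\le C(b+\eps_0\max\mathcal N)$. Choose $\eps_0\le1/(2C)$.
\end{proof}

\subsection{Proof of \Cref{prop:curv}}
Suppose the proposition is false. Then there are rationals $\rho_0,\gamma$ and a set $E$ of initial points, of positive measure, on which
\[
\rho<\rho_0<\gamma<\sigma .
\]
To \emph{shrink} $E$ means to replace it by a subset of positive measure. If a semialgebraic condition on $(x(t),t)$ holds eventually on each trajectory from $E$, we can shrink $E$ so that it holds for all $t\ge t_0$, with one $t_0$. The sets involved are measurable, since imposing the condition on a compact time interval defines a subanalytic set.

\smallskip
\emph{Step 1: the coefficients.}
Shrink $E$ so that, for each $i$, the limit of $\mu_i$ is always finite, always $+\infty$, or always $-\infty$. Call $i$ stiff in the last two cases. Choose $(\beta_i)_{i\notin F}$ in the support of the distribution of $(\lim\mu_i)_{i\notin F}$ on $E$. By shrinking $E$ we can then bring these limits as close to the $\beta_i$ as we wish. Decrease $\gamma$ slightly so that it differs from these $\beta_i$.

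For stiff $i$ put $\alpha_i=1/\mu_i$ and $\beta_i=1$. The $\alpha_i$ depend on the trajectory. For stiff $i$ they tend to $0$, and eventually $1\le|\mu_i|\le t^{\deg f}$. Hence eventually $|\vt\alpha_i|\le C_0|\alpha_i|$ with $C_0=1+\deg f$. Let $\eps_0,C_1$ be given by \Cref{lem:max}.

Give $(\R^q)^{2^q}$ the norm $\|z\|_1=\sum_{K\subset[q]}|z_K|$, and let $M$ be the constant of \Cref{thm:KP} for this norm. Put $\eps=\eps_0/(3M)$.

\smallskip
\emph{Step 2: the variational equation.}
We claim that, after shrinking $E$, along each trajectory and for all large $t$,
\begin{equation}\label{eq:tangent}
|Lv|\le\eps\jet v\qquad\text{for every solution $v$ of }\dot v=-H(x(t))v .
\end{equation}
Choose an orthogonal matrix $O$, semialgebraic in $x$, with $-tH=O\diag(\mu_i)O^\top$. The vector $y=O^\top v$ satisfies
\begin{equation}\label{eq:frame}
\vt y=\diag(\mu_i)\,y+\Omega y,\qquad\Omega=(\vt O^\top)O\to0,
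\end{equation}
by (H1). Therefore
\begin{equation}\label{eq:first}
(\alpha_i\vt-\beta_i)y_i=\sum_je_{ij}y_j,\qquad e_{ij}=\alpha_i\Omega_{ij}+(\alpha_i\mu_i-\beta_i)\delta_{ij}\in\mH .
\end{equation}
By Step 1, we may assume that the limits of the $e_{ij}$ are as small as we wish.

Eventually $|\alpha_K|\le|\alpha_{K'}|$ whenever $K'\subset K$. So for bounded $e\in\mH$, the Leibniz rule and (H1) give
\[
\alpha_K\vt^{|K|}(e\,\vt^sy)=e\,\alpha_K\vt^{|K|+s}y+o(1)\jet y,\qquad s\in\{0,1\},
\]
with $o(1)$ independent of $y$. Applying $L_{[q]\setminus\{i\}}$ to \eqref{eq:first} now gives
\[
Ly_i=\sum_je_{ij}L_{[q]\setminus\{i\}}y_j+o(1)\jet y .
\]
The same rule, applied to the entries of $O$, gives $Lv=OLy+o(1)\jet y$ and $\jet y=(1+o(1))\jet v$. This proves \eqref{eq:tangent}.

\smallskip
\emph{Step 3: from tangents to secants.}
There are polynomial maps $G_k$ such that $\vt^kx(t)=G_k(x(t),t)$ on every trajectory. Solutions of the variational equation satisfy $\vt^kv=(\partial_xG_k)v$. For $t>0$ and $a\in\R^q$, define
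\[
\Gamma_{t,a}(x)=\big(a_KG_{|K|}(x,t)\big)_{K\subset[q]},\qquad
\Lambda z=\sum_K(-\beta)_{[q]\setminus K}\,z_K .
\]
The map $\Gamma_{t,a}$ is an embedding, because its component at $K=\emptyset$ is $x$. Let
\[
W_{t,a}=\big\{x:\ |\Lambda z|\le2\eps\|z\|_1\text{ for all $z$ in the image of }D\Gamma_{t,a}(x)\big\}.
\]
Fix a small $h_0>0$, depending only on $q,\beta,\eps$, and put $Q_0=[1,1+h_0]^q$. Write $u\alpha$ for the entrywise product. By \eqref{eq:tangent}, eventually $x(t)\in W_{t,u\alpha(t)}$ for all $u\in Q_0$.

Apply \Cref{thm:KP} to the family $\Gamma_{t,a}(W_{t,a})$, and denote the preimages of the pieces by $W^\nu_{t,a}$. Integrating along an arc in one piece gives
\[
\big|\Lambda\big(\Gamma_{t,a}(x')-\Gamma_{t,a}(x)\big)\big|\le2M\eps\,\|\Gamma_{t,a}(x')-\Gamma_{t,a}(x)\|_1,\qquad x,x'\in W^\nu_{t,a}.
\]
Let $x(t),x'(t)$ be two trajectories, and form $L$ and $\jet{\cdot}$ with the coefficients $\alpha$ of the first. If $h_0$ is small enough, it follows that
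\begin{equation}\label{eq:secant}
x(t),x'(t)\in W^\nu_{t,u\alpha(t)}\ \text{ for some $\nu$ and some }u\in Q_0
\quad\Longrightarrow\quad|L(x'-x)|\le\eps_0\jet{x'-x}.
\end{equation}

\smallskip
\emph{Step 4: a common piece.}
For large $t$, the finitely many sets $\{u:x(t)\in W^\nu_{t,u\alpha(t)}\}$ cover $Q_0$. Their boundaries lie in an algebraic hypersurface whose degree is bounded independently of $t$ and of the trajectory. The $h$-neighborhood of such a hypersurface has volume $O(h)$ in $Q_0$ \cite{Wongkew}. So in one fixed, sufficiently fine grid on $Q_0$, some cube misses the hypersurface and lies inside one of the sets.

There are finitely many pairs of a cube $Q$ and an index $\nu$. By \Cref{lem:NO}, on each trajectory one pair works for all large $t$. Shrink $E$ so that the pair is always the same. Then, eventually,
\begin{equation}\label{eq:cube}
x(t)\in W^\nu_{t,u\alpha(t)}\qquad\text{for all }u\in Q.
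\end{equation}
Let $u_*$ be the center of $Q$. There is $h_1>0$ such that $u_*\alpha\in Q\alpha'$ whenever
\begin{equation}\label{eq:close}
|\log(\alpha_i/\alpha_i')|\le h_1\qquad\text{for all }i.
\end{equation}
Thus the hypothesis of \eqref{eq:secant} holds for two trajectories satisfying \eqref{eq:cube}, at every time when their coefficients satisfy \eqref{eq:close}.

\smallskip
\emph{Step 5: an expanding direction.}
Fix $\eta>0$ with $4q\eta/h_1<\gamma-\rho_0$. Shrink $E$ and choose $t_0\ge1$ and constants $c_i$ so that the following hold for all $t\ge t_0$: the $\alpha_i$ are smooth and satisfy the hypotheses of \Cref{lem:max}; condition \eqref{eq:cube} holds; and
\begin{equation}\label{eq:uniform}
|\vt\alpha_i/\alpha_i-c_i|\le\eta,\qquad|\vt^kx|\le t^{\rho_0}\quad(0\le k\le q).
\end{equation}
The last bound comes from (H2). From now on we label trajectories by their positions at time $t_0$. This replaces $E$ by a diffeomorphic image. Choose $x_*\in E$ such that every neighborhood of $x_*$ meets $E$ in positive measure.

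Along the trajectory of $x_*$, choose $\gamma'\in(\gamma,\sigma)$ different from all the limits of the $\mu_i$. Put $\mathcal Q(y)=\sum_i\pm y_i^2$, with the plus sign exactly when $\lim\mu_i>\gamma'$. By \eqref{eq:frame}, eventually $\vt\mathcal Q\ge2\gamma'\mathcal Q$. Hence some solution $v$ of the variational equation has $t^{-\gamma}|v|\to\infty$. For this solution put $\xi=v(t_0)$, and choose $t_1>t_0$ with $\mathcal N(t_1)>C_1\mathcal N(t_0)$.

By smooth dependence on initial points and continuity of eigenvalues, there is a ball $U$ about $x_*$ with the following property. If $x\ne x'$ lie in $E\cap U$ and $x'-x\in\R\xi$, then the difference of their trajectories also satisfies
\begin{equation}\label{eq:kick}
\mathcal N(t_1)>C_1\mathcal N(t_0).
\end{equation}
We take $U$ small enough that the $\log|\alpha_i(t_0)|$ are bounded on it.

\smallskip
\emph{Step 6: counting.}
Let $T>t_1$. By \eqref{eq:uniform}, the functions
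\[
s\longmapsto\frac3{h_1}\big(\log|\alpha_i(e^s)|-c_is\big),\qquad\log t_0\le s\le\log T,
\]
are $(3\eta/h_1)$-Lipschitz. Record their integer parts at the times $s=\log t_0+jh_1/(3\eta)$, and partition $E\cap U$ according to this record. Consecutive entries differ by at most $1$, so there are $O(T^{4q\eta/h_1})$ classes. Two trajectories in one class satisfy \eqref{eq:close} throughout $[t_0,T]$. By \eqref{eq:secant}, \Cref{lem:max} applies to their difference.

Suppose in addition that $0\ne x'-x\in\R\xi$. Then \eqref{eq:kick} and \Cref{lem:max} force $\mathcal N(T)>\mathcal N(t_0)$. By \eqref{eq:uniform},
\[
t_0^{-\gamma}|x'-x|\le\mathcal N(t_0)<\mathcal N(T)\le2^{q+1}T^{\rho_0-\gamma}.
\]
Each class therefore meets every line parallel to $\xi$ in a set of diameter $O(T^{\rho_0-\gamma})$. By Fubini's theorem, $E\cap U$ has measure $O(T^{\rho_0-\gamma+4q\eta/h_1})$. This tends to $0$ as $T\to\infty$, contradicting the choice of $x_*$. \qed

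\section{Nondegeneracy for generic targets}\label{sec:generic}

In this section $\Phi:\R^q\to\R^N$ is a real polynomial map, $J=D\Phi$ and $H=\Hess f_A$. A property holds for \emph{generic} $A$ if it holds outside a semialgebraic set of measure zero.

\subsection{An error bound at infinity}
The next estimate is in the spirit of Teissier's idealistic Bertini theorem \cite{Teissier} and of the Sard theorem for asymptotic critical values \cite{KOS}.

\begin{proposition}\label{prop:error}
For generic $A$ and every $y_0\in\R^N$ there is $C>0$ such that
\[
|\Phi(x)-y_0|\le C(1+|x|)\,|\nabla f_A(x)|\qquad\text{whenever }|\Phi(x)-y_0|\le1/C .
\]
In particular, $\Phi$ is locally constant on the critical set of $f_A$.
\end{proposition}

\begin{proof}
The targets for which this fails form a semialgebraic set. Suppose it contains an open set. By semialgebraic choice there are maps $y_0(A)$ and $x(A,u)$, $0<u<1$, such that $z=\Phi(x)-y_0$ satisfies
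\[
0<|z|\le u,\qquad(1+|x|)\,|\nabla f_A(x)|\le u|z| .
\]
Apply Puiseux's theorem with parameters \cite{Paw}. After shrinking the open set and replacing $u$ by a power of $u$, the map $y_0$ is analytic, and $x$ is a power of $u$ times a map analytic in $(A,u)$ near $u=0$. Shrinking again, we may assume that leading coefficients do not vanish. Then
\[
|\partial_Ax|+u|\partial_ux|=O(1+|x|),\qquad z=z_k(A)u^k+O(u^{k+1}),
\]
with $k\ge1$ and $z_k(A)\ne0$.

The function $\Psi(A,u)=f_A(x(A,u))=\frac12|y_0+z-A|^2$ is analytic at $u=0$. Since
\[
u\,\partial_u\Psi=\langle\nabla f_A,u\,\partial_ux\rangle=O(u^{k+1}),
\]
the coefficient of $u^k$ in $\Psi$ vanishes identically in $A$. On the other hand,
\[
\nabla_A\Psi=A-\Phi(x)+(\partial_Ax)^\top\nabla f_A=A-y_0(A)-z_k(A)u^k+O(u^{k+1}).
\]
So the gradient of that coefficient is $-z_k(A)\ne0$, a contradiction.
\end{proof}

\subsection{Slow and rapid trajectories}
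Write $X=\dot x$. Call a trajectory \emph{slow} if $X\ne0$ and $\ex|X|>-\infty$, and \emph{rapid} otherwise. A rapid trajectory converges faster than every power of $1/t$.

\begin{lemma}\label{lem:slow}
For generic $A$, every slow trajectory satisfies
\[
\lim\frac{t\,H(X,X)}{|X|^2}\ge\frac12,\qquad\lim\frac{t\,|JX|^2}{|X|^2}=0 .
\]
\end{lemma}

\begin{proof}
Since $\int|X|^2dt<\infty$, we have $\ex|X|\le-\frac12$. Since $\dot X=-HX$, the first quotient equals $-\vt|X|/|X|$. This proves the first assertion.

The output $y=\Phi(x)$ is bounded and its coordinates lie in $\mH$, so it has a limit $y_\infty$. By \Cref{prop:error} and \eqref{eq:rho},
\[
|y-y_\infty|\le C(1+|x|)|X|=o(\sqrt t\,|X|).
\]
Now (H2) gives $tJX=\vt y=o(\sqrt t\,|X|)$.
\end{proof}

\begin{lemma}\label{lem:rapid}
Let $\Sigma\subsetneq\R^q$ be an algebraic set. For generic $A$ and almost every initial point, the following implication holds. If the trajectory is rapid, and its limit $x_\infty$ satisfies
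\begin{equation}\label{eq:limit}
H\ge0,\qquad\ker J\subset\ker H,
\end{equation}
then the convergence is exponential, $x_\infty\notin\Sigma$, and $\ker H=\ker J$ at $x_\infty$.
\end{lemma}

\begin{proof}
\emph{Exponential convergence.}
Assume $X\ne0$, and write $H_\infty=H(x_\infty)$. The direction $e=X/|X|$ converges and satisfies $\dot e=-He+H(e,e)e$. Hence its limit is an eigenvector of $H_\infty$, with some eigenvalue $\lambda$. If $\Pi_0$ is the orthogonal projection onto $\ker H_\infty$, then
\[
|\Pi_0X(t)|\le\int_t^\infty\|H-H_\infty\|\,|X|\,ds=o(|X(t)|),
\]
because $|X|$ eventually decreases and $\|H-H_\infty\|$ is integrable. Thus $\lambda>0$, and $|X|=e^{-(\lambda+o(1))t}$.

\emph{The basin of a stratum.}
Partition the critical points satisfying \eqref{eq:limit} into finitely many manifolds $Z$, each contained in or disjoint from $\Sigma$, on which $\ell=\rank H$ and $p=\rank J$ are constant. We claim that if $\dim Z+\ell<q$, the rapid trajectories with limit in $Z$ start in a null set.

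Fix $z_0\in Z$, and choose $\kappa>0$ smaller than all positive eigenvalues of $H$ on a neighborhood of $z_0$ in $Z$. Let $C^j_\kappa$ be the Banach space of $C^j$ maps $[0,\infty)\to\R^q$ whose derivatives of order at most $j$ are $O(e^{-\kappa t})$. The map
\[
Z\times C^1_\kappa\to C^0_\kappa,\qquad(z,w)\mapsto\dot w+\nabla f_A(z+w)
\]
is smooth. Its derivative in $w$ at $(z_0,0)$ is $w\mapsto\dot w+H(z_0)w$. This operator is onto: integrate from $\infty$ on the kernel of $H(z_0)$, and from $0$ on its image. Its kernel has dimension $\ell$. So near $(z_0,0)$ the zero set is a manifold of dimension $\dim Z+\ell$, and its image under $(z,w)\mapsto z+w(0)$ is null.

By exponential convergence, a rapid trajectory with limit in $Z$ near $z_0$ lies in this image at all large integer times. Countably many neighborhoods cover $Z$, and the time-$T$ maps are local diffeomorphisms. This proves the claim.

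\emph{The dimension count.}
By \eqref{eq:limit}, $\ell\le p$. By \Cref{prop:error}, $TZ\subset\ker J$, so $\dim Z\le q-p$. Finally, the set
\[
\{(x,A):\ x\in\Sigma,\ \rank J(x)=p,\ J(x)^\top(\Phi(x)-A)=0\}
\]
has dimension at most $(q-1)+(N-p)$. Its fiber over a generic $A$ therefore has dimension less than $q-p$. So $\dim Z+\ell<q$ unless $Z\cap\Sigma=\emptyset$ and $\ell=p$.
\end{proof}

\section{Global convergence over the complex numbers}\label{sec:complex}

\begin{proof}[Proof of \Cref{thm:main}]
The set $Y$ is an irreducible algebraic variety, and the generic rank of $J$ is $\dim Y$. Let $\Sigma$ be the set of $x$ at which $J$ has smaller rank or $\Phi(x)$ is a singular point of $Y$. This is a proper algebraic subset of $\C^d$. Regard $\Phi$ as a real polynomial map, and let $A$ be generic for \Cref{lem:slow,lem:rapid}.

On a slow trajectory, \eqref{eq:levi} and \Cref{lem:slow} give
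\[
\sigma\ge\lim\frac{-t\,H(iX,iX)}{|X|^2}=\lim\frac{t\,H(X,X)-2t\,|JX|^2}{|X|^2}\ge\frac12>\rho .
\]
By \Cref{prop:curv}, almost every trajectory is therefore rapid and satisfies $\sigma\le\rho=0$. In particular it converges, and $H\ge0$ at its limit $x_\infty$.

If $Jv=0$ at $x_\infty$, then $H(v,v)+H(iv,iv)=0$. Since $H\ge0$, this gives $Hv=0$. So \eqref{eq:limit} holds, and \Cref{lem:rapid} proves (a) and (b).

Since $x_\infty\notin\Sigma$, the map $\Phi$ is a submersion into the smooth locus of $Y$ near $x_\infty$. Hence $\Phi(x_\infty)$ is a critical point of $\frac12|y-A|^2$ on $Y$, and $H$ is the pullback by $J$ of the Hessian at that point. That Hessian is positive definite, because $H\ge0$ and $\ker H=\ker J$. This proves (c). If $Y=\C^N$, the only critical point on $Y$ is $A$.
\end{proof}

\section{Implications for Monarch networks and other factorizations}\label{sec:monarch}

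For complex blocks, \Cref{thm:main} applies to $\Phi_k$ for every $\lambda$, $P$ and $k$. Whether the limit is an exact factorization depends only on whether $D\Phi_k$ is onto at a single point. The finite affine plane supplies such a point in the following case.

\begin{corollary}\label{cor:monarch}
Let $m$ be a prime power, $n=m^2$, $\lambda=(m,\dots,m)$ and $a_{ij}\equiv1$. If $k\ge m+1$, then for almost every $A\in\C^{n\times n}$ and almost every complex initial point, the unregularized flow converges exponentially to a factorization $A=PL_1\cdots PL_k$. If $k\le m$, almost no $A$ has such a factorization.
\end{corollary}

\begin{proof}
Two permutations with the same transfer matrix $(a_{ij})$ differ by left and right multiplication by permutations in $B$. So the dimension of the image does not depend on the choice of $P$. Identify the indices with $\F_{m^2}$ and the blocks with the cosets of $\F_m$. Let $P$ be multiplication by a generator $\zeta$ of $\F_{m^2}^\times$; then $a_{ij}\equiv1$.

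At $L_1=\dots=L_k=I$, the image of $D\Phi_k$ is $\big(\sum_{j=1}^kP^jBP^{-j}\big)P^k$. The $j$th summand is spanned by the matrix units $E_{xy}$ with $x-y\in\zeta^j\F_m$. The lines $\zeta^j\F_m$, $1\le j\le m+1$, cover $\F_{m^2}$. Thus $\Phi_k$ has dense image for $k\ge m+1$, and \Cref{thm:main} applies.

An invertible diagonal matrix can be moved between any two consecutive factors. Hence the image has dimension at most $km^3-(k-1)m^2$, which is less than $m^4$ for $k\le m$.
\end{proof}

\begin{example}[Tensors]
Let $\Phi$ be the sum of $r$ rank-one complex tensors of a fixed format, as a function of their factors. For every $r$, almost every target and almost every initial point, no factor diverges under the flow. If $r$ is at least the generic rank, the flow converges to an exact decomposition.
\end{example}

\begin{example}[Toeplitz products]
A generic complex $n\times n$ matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, and of no fewer \cite{YL}. By \Cref{thm:main}, gradient flow almost surely converges to such a shortest factorization.
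\end{example}

\section{Global convergence over the reals}\label{sec:real}

\subsection{Two Monarch factors}
The case considered in \cite{Y} follows from two known ingredients: the block low-rank description of Monarch matrices \cite{Dao,GS}, and the balance law for linear networks \cite{BRTW}.

\begin{proposition}\label{prop:two}
For every $\lambda$ and $P$, the real image of $\Phi_2$ is closed, and every trajectory of \eqref{eq:flow} converges, for every target.
\end{proposition}

\begin{proof}
The $(j,i)$ block of $L_1PL_2$ is a product $UV$. Here $U$ consists of $a_{ij}$ columns of the $j$th block of $L_1$, and $V$ of $a_{ij}$ rows of the $i$th block of $L_2$. Each column and each row is used for exactly one pair $(j,i)$. So the image is defined by bounds on the ranks of blocks, and the flow splits into independent flows of the pairs $(U,V)$.

Each of these conserves $C=U^\top U-VV^\top$ and keeps $UV$ bounded. The identity $\|U^\top U\|_F^2=\|UV\|_F^2+\langle U^\top U,C\rangle$ then bounds $U$, and hence $V$. Convergence follows from \cite{Loj}.
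\end{proof}

\subsection{Three Monarch factors: a border-rank obstruction}
The next example uses the simultaneous diagonalization of \cite{Dao} and is modeled on \cite{dSL}. It shows that \Cref{thm:main} needs both the complex field and the exceptional set $\Delta$.

\begin{proposition}\label{prop:three}
Let $\lambda=(2,2)$, $P=(2\,3)$ and $k=3$. Over $\R$ there is a nonempty open set of targets, for each of which a nonempty open set of trajectories tends to infinity. Over $\C$ there is at least one such target.
\end{proposition}

\begin{proof}
We may replace $\Phi_3$ by $P\Phi_3$. Its image consists of the matrices with $2\times2$ blocks $M_{ij}=U_iD_{ij}V_j$, where the $D_{ij}$ are diagonal. When the four blocks are invertible, put
\[
T(M)=M_{11}^{-1}M_{12}M_{22}^{-1}M_{21}.
\]
On the image, $T=V_1^{-1}DV_1$ with $D$ diagonal. Conversely, given such a diagonalization, take $D_{11}=D_{12}=D_{22}=I$ and $D_{21}=D$, and solve in turn for $U_1,V_2,U_2$. So $M$ is in the image exactly when $T(M)$ is diagonalizable.

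Choose $M^0$ with $T(M^0)=\begin{psmallmatrix}1&1\\0&1\end{psmallmatrix}$, and let $\delta$ be the discriminant of $T$. Near $M^0$, the real image is $\{\delta>0\}$ and the complex image is $\{\delta\ne0\}$. Both are open there and have $M^0$ in their closure. Hence the infimum of $f_A$ is not attained over $\R$ for targets near $M^0$ with $\delta<0$, nor over $\C$ for the target $M^0$.

A polynomial has finitely many critical values. So the set where $f_A$ is below all of them is open and nonempty. A trajectory starting there has no accumulation point.
\end{proof}

\subsection{Deep linear networks}
For dense factors, the gauge symmetry can replace the identity \eqref{eq:levi}.

\begin{theorem}\label{thm:deep}
Let $\Phi(W_1,\dots,W_k)=W_k\cdots W_1S$, where $k\ge2$, $W_j\in\R^{d_j\times d_{j-1}}$ and $S$ is a fixed invertible matrix. For generic $A$ and almost every initial point, the flow \eqref{eq:flow} converges exponentially to a global minimizer.
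\end{theorem}

Up to an additive constant, this covers the square loss on any data whose input second-moment matrix is invertible.

\begin{proof}
Every trajectory converges \cite{BRTW}. Thus $\rho=0$, and $|X|=o(1/t)$ by (H1). By \Cref{prop:curv}, along almost every trajectory there is a positive function $\eps(t)\to0$ such that
\[
\|v\|_H^2=H(v,v)+\eps(t)|v|^2/t
\]
defines a norm for large $t$. We shall prove that
\begin{equation}\label{eq:real}
\|v\|_H\le C|Jv|+o(t^{-1/2})|v|\qquad\text{for all }v.
\end{equation}
Absorbing $S$ into $W_1$, or transposing the whole product, changes only the inner product on the parameters. This affects the estimates below by constant factors. So we may assume that $S=I$, that $d_0\le d_k$, and that $A$ is injective.

\emph{A splitting.}
Let $M=W_k\cdots W_1$, and let $p$ be the rank of its limit $M_\infty$. Let $U_0$ be the span of the first $p$ right singular vectors of $M$, and put
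\[
U_j=W_j\cdots W_1U_0,\qquad K_j=(W_k\cdots W_{j+1})^{-1}(U_k^\perp).
\]
Then $\R^{d_j}=U_j\oplus K_j$ and $K_0=U_0^\perp$, and these splittings converge. We have $W_j=T_j\oplus N_j$, where $T_j:U_{j-1}\to U_j$ has bounded inverse and $N_j:K_{j-1}\to K_j$.

Put $\Pi=N_k\cdots N_1$. Its operator norm is at most $|M-M_\infty|$, which is $O(|X|)$ by \Cref{prop:error}. Let $R:K_0\to K_k$ be the corresponding block of $M-A$. Criticality gives $M_\infty^\top(M_\infty-A)=0$, so in the limit $R=-A|_{K_0}$. Hence $R$ has a bounded left inverse.

\emph{Variations of the $N_j$.}
Let $\mathcal V$ be the space of variations of the blocks $N_j$ alone. We claim that
\begin{equation}\label{eq:V}
|Jw|=o(t^{-1/2})|w|,\qquad w\in\mathcal V.
\end{equation}
The derivative of $f_A$ in $N_k$ is $R(N_{k-1}\cdots N_1)^\top$. So $N_{k-1}\cdots N_1=O(|X|)$, which proves \eqref{eq:V} in layer $k$.

Let $w\in\mathcal V$ be a unit vector supported in the layers below $k$. For an endomorphism $Z$ of $K_k$ of norm at most $1$, let $v_Z$ be the variation $\delta N_k=ZN_k$. Then
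\[
H(v_Z,v_Z)=|Z\Pi|^2,\qquad H(v_Z,w)=\langle Z\Pi,Jw\rangle+\langle Z^\top R,Jw\rangle .
\]
The first formula gives $\|v_Z\|_H=o(t^{-1/2})$. By Cauchy--Schwarz for $\|\cdot\|_H$, the second gives $\langle Z^\top R,Jw\rangle=o(t^{-1/2})$. The maps $Z^\top R$ fill a ball of fixed radius in $\operatorname{Hom}(K_0,K_k)$, which proves \eqref{eq:V}.

In a single layer $H(w,w)=|Jw|^2$. By the triangle inequality, $\|w\|_H=o(t^{-1/2})|w|$ on all of $\mathcal V$.

\emph{Gauge variations.}
Let $g_j=\xi_jW_j-W_j\xi_{j-1}$, with $\xi_0=0$ and $\xi_k=0$. Then $Jg=0$. Differentiating $df_A(g)=0$ gives $Hg=O(|\xi||X|)$, so $\|g\|_H=o(t^{-1/2})|\xi|$.

Now let $v$ be arbitrary. Choose $\xi_j|_{U_j}$ for $j=1,\dots,k-1$ in turn so that $v_j-g_j$ vanishes on $U_{j-1}$. Choose the blocks $K_{j-1}\to U_{j-1}$ of $\xi_{j-1}$ for $j=k,\dots,2$ in turn so that the block $K_{j-1}\to U_j$ of $v_j-g_j$ vanishes. Both choices are possible because the $T_j$ are invertible. We obtain $v=g+w+e$ with $w\in\mathcal V$ and $|\xi|+|w|\le C|v|$. The only nonzero parts of $e$ are $e_k|_{U_{k-1}}$ and $e_1:K_0\to U_1$.

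The map $Je$ equals $e_kT_{k-1}\cdots T_1$ on $U_0$ and $T_k\cdots T_2e_1$ on $K_0$. So $|e|\le C|Je|\le C(|Jv|+|Jw|)$. This proves \eqref{eq:real}.

\emph{Conclusion.}
With $v=X$, \eqref{eq:real} is incompatible with \Cref{lem:slow}, so the trajectory is rapid. Letting $t\to\infty$ in \eqref{eq:real} gives \eqref{eq:limit}. Apply \Cref{lem:rapid} with $\Sigma=\{\rank\Phi<r\}$, where $r=\min_jd_j$. Outside $\Sigma$, the map $\Phi$ is a submersion onto the manifold of rank-$r$ matrices. As in \Cref{sec:complex}, $M_\infty$ is a local minimizer of the distance from $A$ on that manifold. For $A$ with distinct nonzero singular values, the only such point is the truncated singular value decomposition \cite{HS}, which is a global minimizer.
\end{proof}

Thus non-closedness of the image can make the real Monarch flow diverge on open sets, while for complex parameters it is invisible to almost every trajectory. Several questions remain open:
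\begin{enumerate}[label=(\arabic*)]
\item \Cref{thm:main} gives no bound on the time that passes before exponential convergence begins. Is this time polynomial in $n$ for Monarch products with Gaussian targets and initial points?
\item Real targets form a null set in $\C^N$, so \Cref{thm:main} does not cover them. For which $\Phi$ does its conclusion hold for almost every real target and complex initial point?
\item When the image is not dense, the limit is only guaranteed to be a local minimizer. How far from optimal is it for a long Monarch product?
\end{enumerate}

\end{document}
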